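# How Fast Can an Anti-jamming Strategy Be Learned from One SINR Value per Pulse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency-agile radar with $M$ subpulses and $L$ frequencies may observe only the average SINR of each pulse. For this limited feedback, Liu, Pu, Li and Luo give a static regret bound that is exponential in $M$. They remove the exponential factor by extracting the jammer's action. This paper determines what is achievable without that extraction. Assume $M\ge L\ge2$, known power levels, and an oblivious jammer that either occupies one frequency per subpulse or is silent for the whole pulse. In units of the extra cost of a fully jammed pulse, the minimax static regret over $N$ pulses is then

$$\min\Big\{\frac NL,\ \Big(\frac{MN^2}{L}\Big)^{1/3},\ \Big(\frac{M^3N^3}{L^2}\Big)^{1/5},\ M\sqrt N\Big\}$$

up to a factor $O(\ln L)$, at every horizon. The lower bound uses a stationary jammer that hides its weak frequencies inside noisy bursts. The $N^{3/5}$ rate is attained by online mirror descent with a multilevel gradient estimator.

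**Index Terms:** anti-jamming, online convex optimization, combinatorial bandits, regret lower bounds.

## I. Introduction

A radar that changes frequency within each pulse can keep part of the pulse clear of a main-lobe jammer. With $M$ subpulses and $L$ frequencies it has $L^M$ waveforms, and it must find good ones while under attack. How quickly it can do so depends on what its receiver reports.

Liu, Pu, Li and Luo [1] cast this task as online convex optimization (OCO). They begin with *limited feedback*, in which a pulse returns only its own cost. For that setting they use Exp3 [2], which they call OMD-IWE, with static regret $O(\sqrt{NL^MM\ln L})$. They then use the jammer's action, extracted from the echo, to obtain $O(\sqrt{NM\ln L})$ with their algorithm OMD-AME. Their two guarantees differ by the factor $L^{M/2}$.

The cost in [1] is an affine function of the number of jammed subpulses. Limited feedback therefore resembles black-peg Mastermind [3], except that the code changes every round and the player wants few matches. It is also a special case of the multitask combinatorial bandit [4], [5]. In our normalization, the optimal regret for that larger class is $\tilde\Theta(M\sqrt{LN})$ at long horizons, as shown by Cohen, Hazan and Koren [6] and sharpened by Ito et al. [7]. Their hard instances raise and lower the losses of all arms together. A jammer that transmits on one frequency per subpulse cannot do this. Kwon and Perchet [8] showed that such sparsity lowers the regret when $M=1$.

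The closest lower-bound idea is due to Shamir [9]. He puts noise in a direction that a low-regret player cannot afford to avoid, and obtains regret $\Omega(d\sqrt T)$ on the $d$-dimensional cube for $T\ge d^4/4$. Bubeck, Cohen and Li [10] prove related long-horizon bounds on $\ell_p$ balls and note that intermediate horizons permit better regret. They also obtain exponents above $1/2$ when feedback is restricted to exploration rounds. These constructions use Gaussian losses, and they leave the following question unanswered: *how small can the regret be when the radar learns only how many subpulses were hit?*

This paper answers the question for $M\ge L\ge2$, in the model of Section II. The contributions are as follows.

- **Lower bound.** Every algorithm has regret at least a constant times the expression in the abstract against some stationary jammer. The exponent of $N$ passes through $1$, $2/3$, $3/5$ and $1/2$.
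- **Matching algorithms.** Subpulse-wise online mirror descent (OMD), or uniform hopping at short horizons, attains this rate within $O(\ln L)$ against every oblivious jammer. The main new ingredient is an estimator that treats rare, heavily jammed pulses separately without introducing bias.
- **Value of action modeling.** Regret polynomial in $M$ and $L$ does not require the jammer's action. For $N\ge M^4L^4$, however, observing it reduces the minimax regret by a factor of order at least $M\sqrt{L/\ln L}$.

Section II gives the model and Section III the OCO framework. Section IV presents the algorithms, Section V the lower bound, and Section VI concludes. Complete proofs are in the Appendix.

**Notations:** $[L]=\{1,\dots,L\}$, $z_+=\max\{z,0\}$, and $\mathbb 1(\cdot)$ is an indicator. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $M\ge L\ge2$, $p=1/L$ and $\nu=M/L\ge1$.

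## II. System Model

### A. Actions and Costs

A radar action is a vector $a\in[L]^M$ of subpulse frequencies. A jammer action $b$ is either a vector in $[L]^M$ or the *observe* action, which we take to be silent for the whole pulse. The number of collisions is

$$Y(a,b)=\sum_{m=1}^M\mathbb 1(a_m=b_m).$$

For the observe action, every indicator of the form $\mathbb 1(b_m=f)$ is zero.

As in [1], the signal-to-interference-plus-noise ratio (SINR) of a subpulse is clipped at a threshold $c_{\rm th}$. With received radar, jammer and noise powers $P_{\rm R},P_{\rm J},P_0$, its clear and jammed values are

$$s_0=\min\{P_{\rm R}/P_0,\ c_{\rm th}\},\qquad s_1=\min\{P_{\rm R}/(P_0+P_{\rm J}),\ c_{\rm th}\}.$$

The cost in [1, Definition 3] equals $1-s_0/c_{\rm th}+\beta Y(a,b)/M$, where $\beta=(s_0-s_1)/c_{\rm th}$. We assume that the powers are known and that $\beta>0$. After removing the constant and dividing by $\beta$, the cost of pulse $n$ is

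$$\ell_n(a)=Y(a,b_n)/M.$$

Multiplying any regret below by $\beta$ restores the units of [1].

### B. Feedback

In round $n$ the radar chooses $a_n$ from its past observations and private randomness. It then observes only $\ell_n(a_n)$, or equivalently $Y_n=Y(a_n,b_n)$. This is the limited feedback of [1, Remark 1].

A jammer is *oblivious* if its sequence $b_1,\dots,b_N$ is drawn independently of the radar's randomness and actions. It is *stationary* if, in addition, the $b_n$ are independent and identically distributed. The radar knows $N$.

## III. OCO-based Radar Strategy Design

### A. Online Optimization Formulation

**Definition 1 (Static regret).**

$$\text{S-Regret}_N=\mathbb E\Big[\sum_{n=1}^N\ell_n(a_n)-\min_{a\in[L]^M}\sum_{n=1}^N\ell_n(a)\Big].$$

The minimax static regret is the infimum over algorithms of its supremum over oblivious jammers.

For real $N>0$, define

$$\Psi(N)=\min\Big\{\frac NL,\ \Big(\frac{MN^2}{L}\Big)^{1/3},\ \Big(\frac{M^3N^3}{L^2}\Big)^{1/5},\ M\sqrt N\Big\}.$$

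Table I shows which term is smallest at each horizon. Its first row is immediate, because uniform hopping has expected cost at most $1/L$ per pulse.

**Table I. The four ranges of the horizon.**

| Horizon | $\Psi(N)$ | Strategy |
|---|---|---|
| $N\le ML^2$ | $N/L$ | uniform hopping |
| $ML^2\le N\le M^4/L$ | $(MN^2/L)^{1/3}$ | uniform probing |
| $M^4/L\le N\le M^4L^4$ | $(M^3N^3/L^2)^{1/5}$ | multilevel probing |
| $N\ge M^4L^4$ | $M\sqrt N$ | direct estimation |

### B. Subpulse-wise Online Mirror Descent

The radar keeps one distribution $x_m$ on $[L]$ for each subpulse. These start uniform. Given estimates $\hat\ell_m\in\mathbb R^L$, they are updated by

$$x_m(f)\leftarrow\frac{x_m(f)e^{-\eta\hat\ell_m(f)}}{\sum_{f'}x_m(f')e^{-\eta\hat\ell_m(f')}}.\tag{1}$$

We omit the round index when discussing one round. Let

$$\mu=\sum_m\sum_f x_m(f)\,\mathbb 1(b_m=f).$$

This is the expected number of collisions when each $a_m$ is drawn from $x_m$. The next lemma is a standard small-loss argument.

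**Lemma 1 (Regret from estimator moments).** Let $W>0$ and $\gamma\ge0$. Suppose that in every round, conditionally on the past and on the current jammer action $b$:

1. $\hat\ell_m\ge0$, and $\mathbb E\hat\ell_m(f)-\mathbb 1(b_m=f)$ does not depend on $f$;
2. $\frac1M\sum_m\mathbb E\sum_fx_m(f)\hat\ell_m(f)^2\le W(1+\mu/\nu)$;
3. $\mathbb EY\le\mu+\gamma\nu$.

If $WL^2\ln L\le N$, then (1) with $\eta=\sqrt{\ln L/(WN)}$ satisfies, against every oblivious jammer,

$$\text{S-Regret}_N\le\gamma N/L+4\sqrt{WN\ln L}.\tag{2}$$

Otherwise uniform hopping satisfies (2).

**Remark 1 (Richer feedback).** Draw $a_m\sim x_m$, so that $\gamma=0$. If $b$ is observed, the estimate $\mathbb 1(b_m=f)$ has $W=1/L$ and gives regret at most $4\sqrt{N\ln L/L}$. If each subpulse's collision indicator is observed, the estimate $\mathbb 1(a_m=b_m=f)/x_m(f)$ has $W=1$ and gives $4\sqrt{N\ln L}$. These are the sparse-loss rates of [8], applied to each subpulse. Neither depends on $M$.

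## IV. Proposed Algorithms

### A. Collision-Count Estimator

For $\lambda\in[0,1]$, let $x_m^\lambda(f)=\lambda x_m(f)+(1-\lambda)/L$. Write $\mathbb E_\lambda$ for expectation when the $a_m\sim x_m^\lambda$ are independent and $x,b$ are fixed.

**Definition 2 (Probing scheme).** A probing scheme is a list $(\gamma_j,\lambda_j,g_j)_{j=0}^J$. The $\gamma_j$ are positive and sum to one. The mixing weights satisfy $\lambda_0=1$ and $0\le\lambda_j\le1/2$ for $j\ge1$. Each $g_j$ is a nonnegative function on $\{0,\dots,M\}$.

**Algorithm 1: OMD with Collision-Count Estimator (OMD-CCE).** In each round:

1. Draw a level $j$ with probability $\gamma_j$.
2. Draw $a_m\sim x_m^{\lambda_j}$ independently, transmit $a$, and observe $Y$.
3. Apply (1) with
$$\hat\ell_m(f)=\frac{g_j(Y)\,\mathbb 1(a_m=f)}{\gamma_j\,x_m^{\lambda_j}(f)}.$$

Let $Y_{-m}$ count the collisions outside subpulse $m$, and put

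$$\kappa_m(\lambda,g)=\mathbb E_\lambda\big[g(Y_{-m}+1)-g(Y_{-m})\big].$$

**Lemma 2 (Moments of the estimator).** Condition 3 of Lemma 1 holds with $\gamma=1-\gamma_0$. Condition 1 holds if

$$\sum_{j=0}^J\kappa_m(\lambda_j,g_j)=1\quad\text{for all }x,\ m\text{ and }b\in[L]^M.\tag{3}$$

If $g_0(y)\le\min\{y,\Gamma\}$ for all $y$, then

$$\mathbb E\sum_fx_m(f)\hat\ell_m(f)^2\le\frac{\Gamma M}{\gamma_0}\Big(1+\frac\mu\nu\Big)+\sum_{j=1}^J\frac{2L}{\gamma_j}\max_f\mathbb E_{\lambda_j}\big[g_j(Y)^2\mid a_m=f\big].\tag{4}$$

Two simple schemes handle the second and fourth rows of Table I.

- **Direct estimation** takes $J=0$ and $g_0(y)=y$. It has no probing cost, but its variance is large.
- **Uniform probing** takes $J=1$, $g_0=0$, $\lambda_1=0$ and $g_1(y)=\mathbb 1(y>y^*)/\kappa^*$. Here $y^*$ is a most likely value of $\mathrm{Bin}(M-1,p)$, and $\kappa^*$ is its probability.

### B. Multilevel Probing

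The variance of direct estimation is driven by pulses with $\mu\gg\nu$. Such pulses are rare for a low-regret radar, whose average $\mu$ is at most about $\nu$. We therefore clip the direct estimate and recover the clipped part by probing. The probes mix in just enough of $x$ for heavily jammed pulses to stand out, and return almost zero on ordinary pulses.

To make the parts add up exactly, we use the noise operator of discrete Fourier analysis [11]. Take a binary string of length $M$ with $y$ ones. Independently keep each bit with probability $\rho$, and otherwise replace it by a fresh Bernoulli$(p)$ bit. Let $X_\rho(y)$ be the resulting number of ones, and define

$$(T_\rho g)(y)=\mathbb E\,g(X_\rho(y)).$$

The telescoping over a random level follows the idea of unbiased multilevel Monte Carlo [12].

**Definition 3 (Multilevel probing).** Fix $q\in[1/L,1]$ and set

$$\tau=\lceil\nu+32\sqrt\nu\ln L\rceil,\qquad \epsilon=11\sqrt\nu\,L^{-2},\qquad J=\lceil\log_2L\rceil,$$

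$$G(y)=\min\{y,\tau\}-\nu,\qquad F(y)=(y-\tau)_+.$$

For $1\le j\le J$, let $\lambda_j=2^{-j}q/\sqrt\nu$ and $\gamma_j=\lambda_1^2\,2^{-j/2}/3$. Give the remaining probability to level $0$. The functions are

$$g_0=\frac{T_{\lambda_1}G-(T_{\lambda_1}G)(0)}{\lambda_1},\qquad g_j=2T_{1/2}G-G+\epsilon\quad(1\le j<J),\qquad g_J=F.$$

These functions can be tabulated in advance. Each round then takes $O(ML)$ arithmetic operations.

**Lemma 3 (Multilevel moments).** Definition 3 is a probing scheme. It satisfies the conditions of Lemma 1 with

$$\gamma=\frac{q^2L}{4M},\qquad W=\frac{CM^2\ln L}{qL}.$$

### C. Regret Bound for OMD-CCE

**Theorem 1 (Upper bound).** Let $M\ge L\ge2$ and $N\ge1$. Uniform hopping or OMD-CCE, selected and tuned using only $M,L,N$, guarantees

$$\text{S-Regret}_N\le C\,\Psi(N)\ln L$$

with limited feedback against every oblivious jammer.

**Proof sketch.** Apply Lemma 1 to the scheme listed in Table I. Multilevel probing gives $q^2N/(4M)+CM(\ln L)\sqrt{N/(qL)}$. Balancing these terms over $q$ produces the exponent $3/5$. Appendix D gives the details.

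The same estimators allow opponent modeling without observing $b_n$.

**Corollary 1 (History-dependent jammers).** Let $M\ge L\ge2$. Suppose $b_n\sim\pi(h_n)$ for a fixed unknown rule $\pi$, where $h_n\in\mathcal H$ consists of the radar's own last $k$ pulses. Some limited-feedback algorithm has universal regret

$$\mathbb E\sum_{n=1}^N\Big(\ell_n(a_n)-\min_a\mathbb E[\ell_n(a)\mid h_n]\Big)\le C\,|\mathcal H|\,\Psi(N/|\mathcal H|)\ln L.$$

We do not claim that the dependence on $|\mathcal H|$ is optimal.

## V. Lower Bound

### A. Jammer Construction

Under uniform hopping, $Y$ is $\mathrm{Bin}(M,p)$ for every $b\in[L]^M$, so a transmitting jammer cannot enlarge its fluctuations. Following the idea of [9], we make it costly for the radar to hop uniformly. One decoy frequency is attractive on average, but its collisions fluctuate strongly. All information about the remaining good frequencies is confined to the pulses in which these fluctuations occur.

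Let $d=\lfloor M/3\rfloor$. Split the subpulses into $d$ *decoy* subpulses, $d$ *dither* subpulses, and a set $\mathcal S$ of at least $M/3$ *signal* subpulses. For $d\ge1$ and $q\in[1/L,1]$, set $\sigma=d/(6qL)$ and $z=\sigma/(1+\sigma)$. Define a probability distribution $w$ by

$$w(i)\ \propto\ (i+1)(i+2)(d-i)^2z^i,\qquad i=0,\dots,d-1.$$

**Definition 4 (Burst jammer).** Fix $q\in[1/L,1]$, $\delta\in(0,1/2]$ and $v\in\{0,1,\dots,L\}^{\mathcal S}$. Each pulse is generated independently and is a *burst* with probability $q$. Given whether it is a burst, the following draws are independent.

- **Dither.** Each subpulse gets a uniform frequency in $[L]$.
- **Signal.** In a burst with $v_m\ne0$, subpulse $m$ gets frequency $v_m$ with probability $p(1-\delta)$, and each other frequency with probability $p(1+\delta/(L-1))$. Otherwise it gets a uniform frequency.
- **Decoy.** Each subpulse gets a uniform frequency in $\{2,\dots,L\}$. In a burst, draw $K\sim w$, order the decoys uniformly at random, and move the first $K$ to frequency $1$.

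When $M=2$ there are only signal subpulses. Let $\mathrm{dev}(a)$ be the number of decoys on which $a$ does not use frequency $1$. For distributions on the integers, or random variables with those distributions, write $\mathrm{Hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

**Lemma 4 (Masking).** Fix a radar action $a$ and $m\in\mathcal S$. Let $Y_{-m}$ be the number of collisions outside $m$ in a burst, and let $B$ be an independent Bernoulli$(p)$ variable. Then

$$\mathrm{Hel}^2(Y_{-m},\,Y_{-m}+B)\le\frac{C}{M^2}\Big(q^2+\frac{\mathrm{dev}(a)}L\Big).$$

### B. Regret Bound for Any Algorithm

**Theorem 2 (Lower bound).** Let $M\ge L\ge2$ and $N\ge1$. For every limited-feedback algorithm there is a stationary jammer, never using the observe action, such that

$$\mathbb E\sum_{n=1}^N\ell_n(a_n)-N\min_a\mathbb E\,\ell_1(a)\ \ge\ c\,\Psi(N).\tag{5}$$

The left side is at most the static regret, and it equals the universal regret of Corollary 1 for this jammer. Theorems 1 and 2 thus place the minimax static regret between $c\Psi(N)$ and $C\Psi(N)\ln L$.

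**Proof sketch.** Each deviation on a decoy costs the radar, so low regret limits $\sum_n\mathrm{dev}(a_n)$. Lemma 4 then limits what the radar learns about $v$. An averaging argument as in [2], [5] gives, for every $q\in[1/L,1]$, the lower bound

$$c\min\Big\{\frac{qN}L,\ M\sqrt{\frac N{qL}},\ \Big(\frac{qMN^2}L\Big)^{1/3}\Big\}.\tag{6}$$

Rare bursts hurt a radar that stays on the decoy frequency, while frequent bursts hurt one that probes. The best compromise gives $\Psi(N)$. Appendix F gives the details.

### C. Sample Efficiency

Suppose the worst-case static regret per pulse must be at most $\varepsilon/L$, where $\varepsilon$ is below a small absolute constant. Solving the bounds of Theorems 1 and 2 for $N$ shows that the smallest sufficient horizon is

$$\min\Big\{\frac{ML^2}{\varepsilon^3},\ \frac{(ML)^{3/2}}{\varepsilon^{5/2}},\ \frac{M^2L^2}{\varepsilon^2}\Big\}$$

up to a factor $O(\ln^3L)$. The general multitask bound requires about $M^2L^3/\varepsilon^2$ pulses. When the jammer's action is observed, $16L\ln L/\varepsilon^2$ pulses suffice by Remark 1.

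## VI. Conclusion

For $M\ge L\ge2$, known powers and oblivious jammers, the minimax static regret with one SINR value per pulse has been determined within $O(\ln L)$ at every horizon. It is polynomial in $M$ and $L$, and it reaches its final square-root form only after about $M^4L^4$ pulses. The constants have not been optimized. The logarithmic gap, the case $M<L$, and matching upper bounds for jammers that are silent during part of a pulse are not settled here.

## Appendix

### A. Proof of Lemma 1

If $WL^2\ln L>N$, the right side of (2) exceeds $N/L$, so uniform hopping suffices. Otherwise $\eta WL\le1$. Condition on the jammer's sequence and let $a^*$ be a best fixed action. Its total cost $A^*$ is at most $N/L$, by comparison with a uniformly random action.

**(Exponential weights)** For $t\ge0$ we have $e^{-t}\le1-t+t^2/2$. Hence

$$\ln\sum_fx_m(f)e^{-\eta\hat\ell_m(f)}\le-\eta\langle x_m,\hat\ell_m\rangle+\frac{\eta^2}2\langle x_m,\hat\ell_m^2\rangle,$$

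where the square is entrywise. Summed over rounds, the left side telescopes to at least $-\ln L-\eta\sum_n\hat\ell_{n,m}(a^*_m)$. Therefore

$$\sum_n\big(\langle x_{n,m},\hat\ell_{n,m}\rangle-\hat\ell_{n,m}(a_m^*)\big)\le\frac{\ln L}\eta+\frac\eta2\sum_n\langle x_{n,m},\hat\ell_{n,m}^2\rangle.\tag{7}$$

**(Final regret bound)** Put $A=\mathbb E\sum_n\mu_n/M$. Take expectations in (7) and average over $m$. The offset in condition 1 cancels, and condition 2 gives

$$A-A^*\le\frac{\ln L}\eta+\frac{\eta W}2(N+LA)\le\frac{\ln L}\eta+\eta WN+\frac{\eta WL}2(A-A^*).$$

Thus $A-A^*\le4\sqrt{WN\ln L}$. By condition 3, the radar's expected cost is at most $A+\gamma N/L$. ∎

### B. Proof of Lemma 2

At level $j$, the mean of $Y$ is at most $\lambda_j\mu+(1-\lambda_j)\nu$. This gives condition 3.

Given $a_m=f$, we have $Y=Y_{-m}+\mathbb 1(b_m=f)$. At each level, $Y_{-m}$ is independent of $a_m$. Hence

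$$\mathbb E\hat\ell_m(f)=\sum_j\mathbb E_{\lambda_j}g_j(Y_{-m})+\mathbb 1(b_m=f)\sum_j\kappa_m(\lambda_j,g_j).$$

Condition 1 follows from (3). For the observe action it holds because the indicator vanishes.

Finally,

$$\mathbb E\sum_fx_m(f)\hat\ell_m(f)^2=\sum_j\frac1{\gamma_j}\sum_f\frac{x_m(f)}{x_m^{\lambda_j}(f)}\,\mathbb E_{\lambda_j}[g_j(Y)^2\mid a_m=f].$$

For $j\ge1$, use $x_m^{\lambda_j}(f)\ge1/(2L)$. For $j=0$, use $g_0(Y)^2\le\Gamma Y$ and

$$\sum_f\mathbb E_1[Y\mid a_m=f]\le1+L\mu\le M(1+\mu/\nu).$$

This proves (4). ∎

### C. Proof of Lemma 3

Let $D=\tau-\nu$, so that $32\sqrt\nu\ln L\le D\le34\sqrt\nu\ln L$. We have $\lambda_1\le1/2$ and

$$\sum_{j\ge1}\gamma_j\le\lambda_1^2=\frac{q^2L}{4M}\le\frac14.$$

This gives the stated $\gamma$, and $\gamma_0\ge3/4$.

**(Unbiasedness)** Couple the resampling of two strings that differ in one bit. This gives

$$(T_\rho g)(y+1)-(T_\rho g)(y)=\rho\,\mathbb E[g(X'+1)-g(X')],\tag{8}$$

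where $X'$ is the number of ones after resampling the other $M-1$ bits, of which $y$ were ones.

For $b\in[L]^M$, the collision indicators under $\mathbb E_\lambda$ are independent with means $p+\lambda(x_i(b_i)-p)$. Resampling replaces $\lambda$ by $\rho\lambda$ in these means. So (8) yields

$$\kappa_m(\lambda,T_\rho g)=\rho\,\kappa_m(\rho\lambda,g).$$

Write $t_j=\kappa_m(\lambda_j,G)$. Constants contribute nothing to $\kappa_m$, and $F(y)+G(y)=y-\nu$. The sum in (3) is therefore

$$t_1+\sum_{j=1}^{J-1}(t_{j+1}-t_j)+(1-t_J)=1.$$

**(A tail bound)** Let $X$ be a sum of independent Bernoulli variables with $\mathbb EX\le\nu+D/2$. Put $s=1/(2\sqrt\nu)\le1/2$. Since $\mathbb Ee^{sX}\le\exp((s+s^2)\mathbb EX)$,

$$\mathbb Ee^{s(X-\tau)}\le\exp\big(s^2\nu+s^2D/2-sD/2\big)\le\exp(1/4-sD/4)\le2L^{-4}.$$

Markov's inequality and $u_+^2\le2e^{su}/s^2$ give

$$\Pr(X\ge\tau)\le2L^{-4},\qquad\mathbb E(X+1-\tau)_+^2\le27\nu L^{-4},\qquad\mathbb EF(X)\le\epsilon/2.\tag{9}$$

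The variable $X_\rho(y)$ is a sum of independent Bernoulli variables with mean $\nu+\rho(y-\nu)$.

**(Bounding $g_0$)** By (8), the increments of $g_0$ lie in $[0,1]$, so $0\le g_0(y)\le y$. Moreover $T_{\lambda_1}G\le D$, and (9) gives

$$(T_{\lambda_1}G)(0)=-\lambda_1\nu-(T_{\lambda_1}F)(0)\ge-\lambda_1\nu-\epsilon/2\ge-2D.$$

Thus $g_0\le\Gamma:=3D/\lambda_1$, where

$$\Gamma\le204\,\nu(\ln L)/q\le204\,M\ln L.\tag{10}$$

**(Bounding the other $g_j$)** Let $h=2T_{1/2}G-G$. Since $2T_{1/2}(F+G)=F+G$, we also have $h=F-2T_{1/2}F$.

For $y\le\tau$, we have $F(y)=0$ and (9) applies to $X_{1/2}(y)$. Hence $-\epsilon\le h(y)\le0$. For $\tau\le y\le M$, the function $h(y)=2(T_{1/2}G)(y)-D$ is nondecreasing by (8), and is at most $D$. Consequently

$$0\le g_j(y)\le\epsilon+D\,\mathbb 1(y>\tau)\qquad(1\le j<J).$$

In particular, all the functions in Definition 3 are nonnegative.

At level $j$ we have $Y\le Y_{-m}+1$, and $Y_{-m}$ has mean at most $\nu+\lambda_j\mu$. If $\lambda_j\mu\le D/2$, then (9) applies to $Y_{-m}$. Otherwise $2\lambda_j\mu/D>1$. In both cases,

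$$\Pr(Y>\tau\mid a_m=f)\le2L^{-4}+2\lambda_j\mu/D.$$

It follows that, for $1\le j<J$,

$$\mathbb E_{\lambda_j}[g_j(Y)^2\mid a_m=f]\le C\big(D^2L^{-4}+\lambda_jD\mu\big).\tag{11}$$

At the last level, $\lambda_J\mu\le\lambda_JM\le\sqrt\nu\le D/2$. The second bound in (9) therefore gives (11) for $j=J$ too.

**(Summing the levels)** Since $2^J\le2L$,

$$\sum_{j\ge1}\frac1{\gamma_j}\le\frac{C\sqrt L}{\lambda_1^2},\qquad\sum_{j\ge1}\frac{\lambda_j}{\gamma_j}\le\frac C{\lambda_1}.$$

By (11), the sum in (4) is at most $C(\Gamma^2L^{-5/2}+\Gamma L\mu)$. By (10), this is at most $C\Gamma M(1+\mu/\nu)$. The first term of (4) has the same bound. Finally, $\Gamma M\le CM^2\ln L/(qL)$, which gives the stated $W$. ∎

### D. Proof of Theorem 1 and Corollary 1

For $N\le ML^2$, use uniform hopping. In the other ranges, apply Lemmas 1 and 2 as follows.

**(Range $ML^2\le N\le M^4/L$)** Use uniform probing with $\gamma_1=\frac12(ML^2/N)^{1/3}$. When $\lambda=0$ and $b\in[L]^M$, the variable $Y_{-m}$ is $\mathrm{Bin}(M-1,p)$. Hence $\kappa_m(0,g_1)=1$, and (3) holds.

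By Chebyshev's inequality, this binomial puts mass at least $3/4$ on at most $4\sqrt\nu+1\le5\sqrt\nu$ integers. Thus $\kappa^*\ge1/(7\sqrt\nu)$, and (4) with $\Gamma=0$ gives $W=98M/\gamma_1$. The bound (2) is at most $C(MN^2/L)^{1/3}\sqrt{\ln L}$.

**(Range $M^4/L\le N\le M^4L^4$)** Use Lemma 3 with $q=(M^4/(LN))^{1/5}\in[1/L,1]$. For this choice,

$$\frac{q^2N}M=M\sqrt{\frac N{qL}}=\Big(\frac{M^3N^3}{L^2}\Big)^{1/5}.$$

So (2) is at most $C\Psi(N)\ln L$.

**(Range $N\ge M^4L^4$)** Direct estimation satisfies (3), with $\Gamma=M$, $W=M^2$ and $\gamma=0$. Its bound is $4M\sqrt{N\ln L}$. This proves Theorem 1.

**(History-dependent jammers)** As in [1], keep separate weights for each history, with a common learning rate. For each $h$, use a best response $a^*(h)$ to $\pi(h)$ as the comparator in (7), and sum over $h$.

The proof of Lemma 1 then applies with $\ln L$ replaced by $|\mathcal H|\ln L$ and with $A^*=\mathbb E\sum_n\ell_n(a^*(h_n))\le N/L$. The resulting bound is $|\mathcal H|$ times the right side of (2) at horizon $N/|\mathcal H|$. Choosing the scheme for that horizon proves the corollary. ∎

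### E. Proof of Lemma 4

We use three standard facts. The distance $\mathrm{Hel}$ satisfies the triangle inequality. It cannot increase when the same random map is applied to both variables. Its square is jointly convex. We also use the termwise bound $(\sqrt P-\sqrt Q)^2\le(P-Q)^2/Q$ for $Q>0$.

If $M=2$, then $q\ge1/2$ and the claim follows from $\mathrm{Hel}^2\le2$. Assume $M\ge3$, so that $d\ge M/5\ge L/5$ and $d+1\ge M/3$.

**(The burst size)** Let $w_0(i)=\binom{i+2}2(1-z)^3z^i$ for $i\ge0$. This negative binomial distribution has mean $3\sigma\le d/2$. The distribution $w$ is obtained by weighting $w_0$ with the nonincreasing convex function $(1-i/d)_+^2$.

A nonincreasing weight cannot raise the mean. By Jensen's inequality, the normalizing constant is at least $1/4$. Thus

$$\mathbb EK\le3\sigma=\frac d{2qL},\qquad w(i)\le4w_0(i)(1-i/d)^2.\tag{12}$$

Using $1-z\le1/\sigma$ and $d(1-z)z^{d-1}\le1$, we obtain

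$$\mathbb E\frac1{(K+2)^2}\le\frac2{\sigma^2},\qquad\mathbb E\frac1{(d-K)^2}\le\frac4{d^2},\qquad w(d-1)\le\frac4{\sigma^2d}.$$

Set $w(-1)=0$. For $0\le i<d$,

$$\frac{w(i-1)}{w(i)}=\Big(1-\frac2{i+2}\Big)\Big(1+\frac1{d-i}\Big)^2\Big(1+\frac1\sigma\Big).$$

This differs from $1$ by at most $\frac2{i+2}+\frac3{d-i}+\frac4\sigma$. Also $\Pr(K+B=i)-w(i)=p\,(w(i-1)-w(i))$. Treating the point $d$ separately, and using $1/d\le5p$, gives

$$\mathrm{Hel}^2(K,K+B)\le p^2\,\mathbb E\Big(1-\frac{w(K-1)}{w(K)}\Big)^2+p\,w(d-1)\le\frac{Cp^2}{\sigma^2}\le\frac{Cq^2}{M^2}.\tag{13}$$

**(The dither)** The number $V$ of dither collisions is $\mathrm{Bin}(d,p)$ for every $a$. Relative to $V+B\sim\mathrm{Bin}(d+1,p)$, the likelihood ratios of $V$ and $V+1$ at $y$ are

$$\frac{d+1-y}{(d+1)(1-p)}\qquad\text{and}\qquad\frac y{(d+1)p}.$$

Their variances are $p/((d+1)(1-p))$ and $(1-p)/((d+1)p)$. Hence

$$\mathrm{Hel}^2(V,V+B)\le\frac6{LM},\qquad\mathrm{Hel}^2(V+1,V+B)\le\frac{3L}M.\tag{14}$$

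The triangle inequality gives $\mathrm{Hel}^2(V,V+1)\le9L/M$. Convexity and translation invariance then give $\mathrm{Hel}^2(V-B,V)\le9/M$. Combining this with (14),

$$\mathrm{Hel}^2(V-B,V+B)\le24/M.\tag{15}$$

**(Coupling the decoys)** Let $Z(i)$ be the number of decoy collisions when the first $i$ decoys are moved to frequency $1$. Use the same ordering and initial frequencies for all $i$. Put $\xi=Z(K+1)-Z(K)\in\{-1,0,1\}$, so that $Z(K+B)=Z(K)+B\xi$.

The $(K+1)$-st decoy is uniformly distributed. If $a$ uses frequency $1$ there, then $\xi=1$. Otherwise $\xi=-1$ exactly when $a$ matches that decoy's initial frequency. Therefore

$$\Pr(\xi=0)\le\frac{\mathrm{dev}(a)}d,\qquad\Pr(\xi=-1)=\frac{\mathrm{dev}(a)}{d(L-1)}.$$

Collisions on the other signal subpulses form an independent summand, which can only reduce the distance. Hence

$$\mathrm{Hel}(Y_{-m},Y_{-m}+B)\le\mathrm{Hel}\big(Z(K)+V,\ Z(K+B)+V\big)+\mathrm{Hel}\big(Z(K)+V+B\xi,\ Z(K)+V+B\big).$$

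The first term is at most $\mathrm{Hel}(K,K+B)$. For the second, condition on $K$, the ordering and the initial decoy frequencies, all of which are independent of $(V,B)$. By convexity, (14) and (15), its square is at most

$$\frac{\mathrm{dev}(a)}d\cdot\frac6{LM}+\frac{\mathrm{dev}(a)}{d(L-1)}\cdot\frac{24}M\le\frac{C\,\mathrm{dev}(a)}{LM^2}.$$

Together with (13), this proves the lemma. ∎

### F. Proof of Theorem 2

Fix an algorithm. Let $R\in[0,N]$ be the supremum of the left side of (5) over stationary jammers on $[L]^M$. Fix $q\in[1/L,1]$. The parameter $\delta$ is chosen below.

**(Regret decomposition)** By (12), a given decoy is jammed on frequency $1$ with probability $q\,\mathbb EK/d\le1/(2L)$. Each other frequency then has probability at least $1/L$. On a signal subpulse with $v_m\ne0$, the jamming probability of $v_m$ is lower than that of any other frequency by at least $q\delta/L$.

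Let $N_{m,f}$ count the rounds with $a_{n,m}=f$. For every $v\in\{0,\dots,L\}^{\mathcal S}$,

$$R\ge\frac1{2LM}\,\mathbb E_v\sum_n\mathrm{dev}(a_n)+\frac{q\delta}{LM}\sum_{m\in\mathcal S:\,v_m\ne0}\big(N-\mathbb E_vN_{m,v_m}\big).\tag{16}$$

**(Information in one burst)** Fix $m\in\mathcal S$, the other entries of $v$, and an action $a$. Let $Q_t$ be the distribution of $Y_{-m}+\mathrm{Bernoulli}(t)$ in a burst. It is affine in $t$, so

$$Q_t-Q_p=(1-t/p)(Q_0-Q_p).$$

Since $p\le1/2$, we have $Q_t\ge Q_p/2$ for $t\in[p/2,3p/2]$. We also have $Q_0\le2Q_p$, and hence $(\sqrt{Q_0}+\sqrt{Q_p})^2\le6Q_p$. Bounding relative entropy by the chi-square divergence gives, for such $t$,

$$\mathrm{KL}(Q_p\|Q_t)\le\sum_y\frac{(Q_t(y)-Q_p(y))^2}{Q_t(y)}\le12\,(1-t/p)^2\,\mathrm{Hel}^2(Q_0,Q_p).\tag{17}$$

When $v_m=0$, the count in a burst has distribution $Q_p$. When $v_m=f$, it has distribution $Q_t$, where $|1-t/p|$ equals $\delta$ if $a_m=f$ and $\delta/(L-1)$ otherwise.

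**(Information in all rounds)** Let $\mathbb P^{(f)}$ be the joint distribution of all radar actions, burst indicators and counts when $v_m=f$, for $f\in\{0,\dots,L\}$. Write $\mathbb E^{(f)}$ for its expectation. Pulses that are not bursts do not depend on $f$. The chain rule, (17) and Lemma 4 give, for $f\in[L]$,

$$\mathrm{KL}(\mathbb P^{(0)}\|\mathbb P^{(f)})\le\frac{Cq\delta^2}{M^2}\,\mathbb E^{(0)}\sum_n\Big(\mathbb 1(a_{n,m}=f)+\frac1{(L-1)^2}\Big)\Big(q^2+\frac{\mathrm{dev}(a_n)}L\Big).$$

The first bracket averages to at most $3/L$ over $f$. By (16), $\mathbb E^{(0)}\sum_n\mathrm{dev}(a_n)\le2LMR$. So, for an absolute constant $C_1$,

$$\frac1L\sum_{f=1}^L\mathrm{KL}(\mathbb P^{(0)}\|\mathbb P^{(f)})\le\delta^2I,\qquad I:=\frac{C_1q}L\Big(\frac{Nq^2}{M^2}+\frac RM\Big).$$

Choose $\delta=\min\{1/2,(8I)^{-1/2}\}$. Pinsker's and Jensen's inequalities give

$$\frac1L\sum_{f=1}^L\mathbb E^{(f)}N_{m,f}\le\frac NL+N\sqrt{\frac{\delta^2I}2}\le\frac{3N}4.$$

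Now average (16) over uniform $v\in[L]^{\mathcal S}$. Since $|\mathcal S|\ge M/3$,

$$R\ge\frac{q\delta N}{12L}>0.$$

Substituting $\delta$ yields

$$R\ge c\min\Big\{\frac{qN}L,\ M\sqrt{\frac N{qL}},\ N\sqrt{\frac{qM}{LR}}\Big\}.$$

If the last term is the smallest, then $R^3\ge c^2qMN^2/L$. In every case, $R$ is at least the quantity in (6).

**(Choosing the burst probability)**

- If $N\le M^4/L$, take $q=1$. The second term of (6) is at least the third, so the minimum is $\Psi(N)$.
- If $M^4/L\le N\le M^4L^4$, take $q=(M^4/(LN))^{1/5}$. The second and third terms both equal $\Psi(N)$. The first is $(MN/L^4)^{1/5}\Psi(N)$, and $MN\ge M^5/L\ge L^4$.
- If $N\ge M^4L^4$, take $q=1/L$. The terms are $N/L^2$, $M\sqrt N$ and $(MN^2/L^2)^{1/3}$. Their minimum is $M\sqrt N=\Psi(N)$.

Thus $R\ge c\Psi(N)$. Some stationary jammer attains at least $R/2$, which proves (5). ∎
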